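# INTERSECTIONS OF POSITIVITY SETS: VAPNIK–CHERVONENKIS NUMBERS TO SECOND ORDER

Claude

*Autonomous unpublished manuscript*

For $i=1,\dots,n$, let $\mathscr C_i$ consist of the sets $\{x:g(x)>0\}$, where $g$ ranges over an $m$-dimensional affine space of real functions on $X$ that may depend on $i$. For all $m\ge2$ and $n\ge1$, the largest possible Vapnik–Chervonenkis dimension of $\{\bigcap_i C_i:C_i\in\mathscr C_i\}$ is
$$\lfloor m/2\rfloor\,n\log n+mn\log\log 4n+O(mn),$$
with binary logarithms and an absolute implied constant. The same formula holds for products of $n$ balls in $\mathbb R^{m-1}$ when $m\ge3$. On the $n$-dimensional torus, boxes have dimension $n\log n+2n\log\log4n+O(n)$, and cubes have dimension $n\log n+n\log\log4n+O(n)$. For cubes of a prescribed side, the dimension is also found to within $O(n)$.

## 1. Introduction

A class $\mathscr C$ of subsets of $X$ *shatters* a finite set $F$ if every subset of $F$ is a *trace* $C\cap F$ with $C\in\mathscr C$. Let $V(\mathscr C)$ be the least $N$ such that no $N$-element set is shattered. This number is one more than the Vapnik–Chervonenkis dimension. For classes $\mathscr C_i$ and a family $G$ of real functions on $X$, put
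$$\mathscr C_1\sqcap\dots\sqcap\mathscr C_n:=\Big\{\bigcap_{i=1}^nC_i:C_i\in\mathscr C_i\Big\},\qquad \operatorname{pos}(G):=\big\{\{x:g(x)>0\}:g\in G\big\}.$$
Throughout, $\log$ has base 2 and implied constants are absolute.

Under measurability conditions, $V(\mathscr C)$ controls how many observations are needed for empirical frequencies to approximate probabilities uniformly over $\mathscr C$ [11]. Events are often specified by several simultaneous conditions, so it is useful to know how $V$ behaves under $\sqcap$.

Wenocur and Dudley [12] proved that $V(\mathscr C_1\sqcap\dots\sqcap\mathscr C_n)\le n+1$ when each $\mathscr C_i$ is a *chain*, that is, linearly ordered by inclusion. They also proved that $V(\operatorname{pos}(f+H))=m+1$ when $H$ is an $m$-dimensional vector space of functions. We study the question that joins these two results: how large can $V(\mathscr C_1\sqcap\dots\sqcap\mathscr C_n)$ be if $\mathscr C_i=\operatorname{pos}(f_i+H_i)$?

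When all the $H_i$ have dimension $m$, the usual count of traces gives the upper bound $(1+o(1))mn\log n$ as $n\to\infty$. For such counts see Blumer et al. [2] and, for unequal dimensions, van der Vaart and Wellner [10]. Eisenstat and Angluin [6] showed that the logarithm is necessary for abstract classes. Csikós, Mustafa and Kupavskii [5] obtained a lower bound of order $mn\log n$ for half-spaces in $\mathbb R^m$, $m\ge4$.

The closest earlier work is that of Gillibert, Lachmann and Müllner [7] on the $n$-dimensional torus. For large $n$ they placed the dimensions of both boxes and cubes between
$$n\log n-4n\log\log n\quad\text{and}\quad n\log n+(2+o(1))\,n\log\log n.$$
Their lower bound divides the points into groups of logarithmic size and lets one coordinate serve each group. They observed that this method cannot pass $n\log n-n\log\log n$. They also asked what happens for cubes of a fixed side between $1/2$ and $1-1/n$.

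In Section 2 we keep the division into groups, but let many classes cover each group jointly. Section 3 contains the main theorem. When all dimensions are at least 2, it gives two terms for comparable dimensions, and the leading term whenever the entropy of the dimensions tends to infinity. The lower bounds use different spaces $H_i$ for different $i$, and we do not determine the term of order $mn$. Section 4 treats products of balls and of arcs, including the question from [7].

## 2. Unions of classes built from chains

Fix $\kappa\in\{1,2,3\}$ and $n\ge1$, and put $k:=\lceil\log2n\rceil$. The integer $B$ below is a large absolute constant, chosen in the proof of Lemma 2.2.

**Definition.** A *hub* consists of $\kappa$ disjoint sequences, called *legs*, of $(B+1)k$ *sites* each. It has a *window* $W(x)$ for each $x\in\{1,\dots,k\}^\kappa$. If $\kappa\ge2$, then $W(x)$ consists of the first $Bk+x_e$ sites of leg $e$, for $e=1,\dots,\kappa$. If $\kappa=1$, it consists of the sites numbered $x+1,\dots,x+Bk$.

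Let $Z_\kappa(n)$ be the disjoint union of $n$ hubs, $n$ *isolated sites* and one further site $o$. Let $\mathscr W$ consist of the windows, the singletons of isolated sites, and $\emptyset$.

No member of $\mathscr W$ contains $o$. Within a hub,
$$B\kappa k\le|W(x)|\le(B+1)\kappa k,\qquad |W(x)\cap W(x')|\ge(B-1)\kappa k,\qquad |W(x)\triangle W(x')|\ge\|x-x'\|_1.\tag{1}$$

**Theorem 2.1.** *There are a finite set $F$ with*
$$|F|\ge n\log n+\kappa n\log\log4n-O(n)$$
*and maps $\varphi_1,\dots,\varphi_n:F\to Z_\kappa(n)$ such that every subset of $F$ has the form $\bigcup_i\varphi_i^{-1}(W_i)$ with $W_i\in\mathscr W$.*

We may assume that $n$ is large. The maps will be random, and $k$ windows together will cover a given point with probability close to $1/2$. This choice is familiar from group testing [1], where truncated second moments have also been used [4].

Take $h:=\lfloor k/2\rfloor$ hubs. For a $k$-tuple $\omega=(W_1,\dots,W_k)$ of their windows, write
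$$q_\omega(\alpha):=\prod_{i=1}^k(1-\alpha|W_i|).$$
Put $\gamma:=1-2^{-1/k}$. By (1), the equation $q_\omega(\alpha)=1/2$ has a root between $\gamma/((B+1)\kappa k)$ and $\gamma/(B\kappa k)$. Divide this interval into $k^2$ equal parts, and fix $\alpha$ in a part containing the roots for the largest number of tuples. If $\Omega$ is the set of these tuples, then
$$|\Omega|\ge k^{-2}(hk^\kappa)^k,\qquad q_\omega:=q_\omega(\alpha)=\tfrac12+O(k^{-2})\quad(\omega\in\Omega).\tag{2}$$

A *layout* of a finite set $\Gamma$ is a random map that places the points of $\Gamma$ independently. A point goes to each site of the $h$ hubs with probability $\alpha$, to one designated isolated site $*$ with probability $1-2^{-1/(2k)}$, and otherwise to $o$. The hubs receive total probability between $1/4$ and $1/2$.

**Lemma 2.2.** *There are a positive integer $C_0$ and a constant $c>0$ such that the following holds for large $n$. Let $v$ be an integer with $n/k^2\le v\le n$. Put*
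$$b:=\lfloor\log(vk^{\kappa+1})\rfloor-C_0,\qquad w:=kb,$$
*and fix $S\subset\Gamma$, where $|\Gamma|=w$. Draw $k$ pools of $v$ layouts of $\Gamma$, all independently. With probability at least $1-\exp(-n^c)$, there are a layout $\varphi_i$ in the $i$th pool and a set $W_i\in\mathscr W$, for $i=1,\dots,k$, such that $\bigcup_i\varphi_i^{-1}(W_i)=S$.*

*Proof.* Note that $b/k\to1$, so $w\le2k^2$.

We use Janson's inequality [8] in the following form. Let $Y$ contain the elements of a finite set independently, and let $(A_s)$ be a finite family of nonempty subsets, with repetitions allowed. Put $\mu=\sum_sP(A_s\subset Y)$. Let $\Delta$ be the sum of $P(A_s\cup A_{s'}\subset Y)$ over the ordered pairs with $A_s\cap A_{s'}\ne\emptyset$, including $s=s'$. Then $Y$ contains none of the $A_s$ with probability at most $\exp(-\mu^2/(2\Delta))$.

Let $\pi$ be the law of a layout, so that $\pi(\varphi)\le(3/4)^w\le1/v$. Suppose the pools had independent Poisson sizes of mean $v/2$. The events "$\varphi$ occurs in pool $i$" would then be independent, with probabilities at least $v\pi(\varphi)/4$. Some size exceeds $v$ with probability at most $ke^{-v/6}$. We may therefore work with a set $Y$ containing each pair $(i,\varphi)$ independently with probability $v\pi(\varphi)/4$.

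For certain tuples $\omega=(W_1,\dots,W_k)$ we shall specify an event $G_\omega$, concerning $k$ independent layouts, which implies $\bigcup_i\varphi_i^{-1}(W_i)=S$. Each $\omega$ and each outcome in $G_\omega$ contribute the set $\{(i,\varphi_i):i\le k\}$ to Janson's family.

For $T\subset\{1,\dots,k\}$, consider two tuples of layouts that coincide on $T$ and are otherwise independent. Let $P_T(\omega,\omega')$ be the probability that the first lies in $G_\omega$ and the second in $G_{\omega'}$. Then
$$\frac{\Delta}{\mu^2}\le\sum_{T\ne\emptyset}\Big(\frac4v\Big)^{|T|}\,\frac{\sum_{\omega,\omega'}P_T(\omega,\omega')}{\big(\sum_\omega P(G_\omega)\big)^2}.\tag{3}$$
It suffices to bound (3) by a fixed negative power of $n$.

*Case 1: $|S|\le w/10$.* Use only $\omega=(\{*\},\dots,\{*\})$, and let $G_\omega$ be the event that the union is $S$. One union misses a given point with probability $q=2^{-1/2}$. Put $\rho=2^{|T|/(2k)}$. Both unions miss the point with probability $q^2\rho$, and both cover it with probability
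$$(1-q)^2+q^2(\rho-1)\le(1-q)^2\rho^6.$$
Hence $P_T(\omega,\omega)/P(G_\omega)^2\le\rho^{w+5|S|}\le2^{3b|T|/4}$. So (3) is at most
$$(1+4\cdot2^{3b/4}/v)^k-1\le n^{-1/5}.$$

*Case 2: $|S|>w/10$.* Use all $\omega\in\Omega$. Let $G_\omega$ be the event that the union is $S$ and
$$1.9\,\alpha|W_i||S|\le|\varphi_i^{-1}(W_i)|\le2.1\,\alpha|W_i||S|\qquad(i=1,\dots,k).\tag{4}$$
Until $B$ is fixed, the constants below are independent of $B$, provided that $B$ is large and $n$ is large in terms of $B$.

By (2), the union equals $S$ with probability of order $2^{-w}$. Given this, each count in (4) is binomial with mean $(2+o(1))\alpha|W_i||S|$, which is of order $k$. By Chernoff's bound, (4) holds with conditional probability $1-o(1)$. Thus, for some $c_1>0$,
$$P(G_\omega)\ge c_12^{-w}.\tag{5}$$

Now fix $T,\omega,\omega'$. Let $T_0$ be the set of $i\in T$ for which $W_i$ and $W_i'$ lie in the same hub. Put $t=|T_0|$ and $\bar t=\min(t,k-t)$.

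*The probability that both unions equal $S$.* A given point is missed by both unions with probability $q_\omega q_{\omega'}\rho$, where
$$\rho=\prod_{i\in T}\frac{1-\alpha|W_i\cup W_i'|}{(1-\alpha|W_i|)(1-\alpha|W_i'|)}.$$
Write $a(W):=-\log(1-\alpha|W|)$. For any two windows,
$$(1-\alpha|W|)(1-\alpha|W'|)=(1-\alpha|W\cap W'|)(1-\alpha|W\cup W'|)+\alpha^2|W\setminus W'|\,|W'\setminus W|.$$
Therefore $\log\rho$ is at most $\sum_{i\in T_0}a(W_i\cap W_i')$, and differs from this sum by $O(1/k)$. By (1),
$$\log\rho=t/k+O(1/B).\tag{6}$$

The point is covered by both unions with probability $1-q_\omega-q_{\omega'}+q_\omega q_{\omega'}\rho$. By (2), this and the probability of being missed by both are each $(\rho/4)(1+O(k^{-2}))$. So both unions equal $S$ with probability $O((\rho/4)^w)$.

We have $a(W_i)=(1+O(1/B))/k$ and $\sum_{i\le k}a(W_i)=1+O(k^{-2})$. Summing over the smaller of $T_0$ and its complement gives
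$$w\sum_{i\in T_0}a(W_i)\le bt+O(b\bar t/B)+O(1),$$
and likewise for $\omega'$. Also $2a(W\cap W')\le a(W)+a(W')-\alpha|W\triangle W'|$. Consequently both unions equal $S$ with probability at most
$$O(4^{-w})\;2^{bt+O(b\bar t/B)}\prod_{i\in T_0}2^{-w\alpha|W_i\triangle W_i'|/2}.\tag{7}$$

*The effect of (4).* Condition on both unions being $S$. The points remain independent. Let $U=T_0$ if $t\le k/2$, and let $U$ be the complement of $T_0$ otherwise. For $y\in S$, let $N_y$ count the $i\in U$ with $\varphi_i(y)\in W_i$. Put $\sigma=\alpha\sum_{i\in U}|W_i|$, which is of order $\bar t/k$.

Suppose $t\le k/2$. The event $\varphi_i(y)\in W_i\cap W_i'$, for $i\in U$, already puts $y$ in both unions. By (1) and (6), the conditional mean of $N_y$ is at least
$$(1-O(1/B))\,4\sigma/\rho\ge2.5\,\sigma.$$

Suppose $t>k/2$, and let $i\in U$. Either the two $i$th layouts are independent, or they coincide and $W_i\cap W_i'=\emptyset$. In both cases, the unconditional probability that $\varphi_i(y)\in W_i$ and $y$ lies in the second union is at most $\alpha|W_i|(1-q_{\omega'})$. The conditional mean of $N_y$ is then at most
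$$(1+o(1))\,2\sigma/\rho\le1.5\,\sigma.$$

On the other hand, (4) requires $1.9\,\sigma|S|\le\sum_{y\in S}N_y\le2.1\,\sigma|S|$. Before conditioning, $N_y$ is a sum of independent indicators with total mean $\sigma\le1$. The event conditioned on at $y$ has probability at least $1/5$. Hence the conditional mean of $N_y^2e^{N_y}$ is $O(\sigma)$, and conditionally
$$\mathbb E\,e^{\theta N_y}\le\exp\big(\theta\,\mathbb EN_y+O(\theta^2\sigma)\big)\qquad(|\theta|\le1).$$
Apply Markov's inequality with a small fixed $\theta$ of the appropriate sign. Since $|S|>kb/10$, the conditional probability of (4) is at most $2^{-2c_2b\bar t}$, for an absolute $c_2>0$.

*Summation.* Fix $B$ so large that the term $O(b\bar t/B)$ in (7) is at most $c_2b\bar t$. Then
$$P_T(\omega,\omega')\le O(4^{-w})\,2^{bt-c_2b\bar t}\prod_{i\in T_0}2^{-w\alpha|W_i\triangle W_i'|/2}.$$
Now $w\alpha$ is bounded below by a positive constant. By the last inequality in (1), the sum of $2^{-w\alpha|W\triangle W'|/2}$ over the windows $W'$ in the hub of $W$ is at most a constant $C_1$. Using (2) and (5), we find that (3) is at most
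$$O(k^2)\sum_{T\ne\emptyset}\ \sum_{T_0\subset T}\Big(\frac4v\Big)^{|T|}\Big(\frac{C_12^b}{hk^\kappa}\Big)^t2^{-c_2b\bar t}.$$

Choose $C_0$ so that $4C_12^b\le vhk^\kappa/2$. In the double sum, the terms with $T_0=\emptyset$ contribute $O(k/v)$. The others contribute at most
$$(1+4/v)^k\sum_{t=1}^k\binom kt2^{-t}2^{-c_2b\bar t}=O\big(2^{-k}+k2^{-c_2b}\big),$$
because $\binom kt\le k^{\bar t}$. This gives the required bound on (3). ∎

*Proof of Theorem 2.1.* Form $k$ pools of $u:=\lfloor n(k-1)/k^2\rfloor$ indices each. At least $n/k$ of the $n$ indices are left in reserve. For each integer $v$ with $n/k^2\le v\le u$, take a group $\Gamma_v$ of the size specified in Lemma 2.2, and let $F$ be the disjoint union of the groups. Then $|F|\le2nk$, and Stirling's formula gives
$$|F|=k\sum_{n/k^2\le v\le u}\big(\log(vk)+\kappa\log k-O(1)\big)\ge n\log n+\kappa n\log\log4n-O(n).$$
Give each group its own $h$ hubs and its own isolated site. For each index $i$ in a pool, let $\varphi_i$ be a layout on each group, all these layouts being independent.

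Fix $S\subset F$, and treat the groups in decreasing order of $v$. At the turn of $\Gamma_v$, each pool has at least $v$ unused indices. Examine the first $v$ of them. If possible, represent $S\cap\Gamma_v$ as in Lemma 2.2, using one index from each pool and only sites assigned to $\Gamma_v$. Otherwise record a failure.

The indices examined depend only on the layouts of earlier groups. So each failure has conditional probability at most $\exp(-n^c)$. With $g:=\lceil n^{1-c/2}\rceil$, the probability of at least $g$ failures is at most
$$2^u\exp(-gn^c)<2^{-|F|}.$$
We can therefore fix the layouts so that every $S$ has fewer than $g$ failures.

At most $2k^2g$ points of $S$ now remain uncovered. Split $F$ into $2k$ batches of at most $n$ points, and assign $2k^2g$ reserve indices to each batch. This is possible because $4k^3g\le n/k$. For such an index, let $\varphi_i$ map its batch injectively to the isolated sites and all other points to $o$. These indices cover the remaining points one at a time. Unused indices take $W_i=\emptyset$. ∎

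## 3. Intersections of positivity sets for affine spaces of functions

For integers $m_1,\dots,m_n\ge2$, let $V(m_1,\dots,m_n)$ be the supremum of
$$V\big(\operatorname{pos}(f_1+H_1)\sqcap\dots\sqcap\operatorname{pos}(f_n+H_n)\big)$$
over all sets $X$, real functions $f_i$ on $X$, and vector spaces $H_i$ of real functions on $X$ with $\dim H_i=m_i$. Put $r_i:=\lfloor m_i/2\rfloor$ and
$$M:=\sum_im_i,\qquad R:=\sum_ir_i,\qquad K:=\frac nM\max_im_i,$$
$$E:=\sum_ir_i\log\frac M{m_i},\qquad \Lambda:=\sum_i\frac{m_i}M\log\frac M{m_i}.$$
Thus $K$ is the ratio of the largest dimension to the mean, and $\Lambda$ is the entropy of the dimensions. Note that $m_i/3\le r_i\le m_i/2$.

**Theorem 3.1.** *Let $m_1,\dots,m_n\ge2$.*

(a) *We have*
$$R\log n+M\log\log4n-O(M\log2K)\le V(m_1,\dots,m_n)\le R\log n+M\log\log4n+O(M).$$
*In particular, for all $m\ge2$ and $n\ge1$,*
$$V(m,\dots,m)=\lfloor m/2\rfloor\,n\log n+mn\log\log4n+O(mn).$$

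(b) *We have $V(m_1,\dots,m_n)=E+O(M\log(2+\Lambda))$. In particular, $V(m_1,\dots,m_n)/E\to1$ as $\Lambda\to\infty$.*

The proof uses three lemmas. The first two give the upper bounds, and the third transfers Theorem 2.1 to positivity sets. Write $\operatorname{Ent}$ for Shannon entropy in bits.

**Lemma 3.2.** *Let $A,\nu\ge1$. Let $\mathscr D$ be a class of subsets of a finite set $F$ having, for each $s\ge0$, at most $A(1+s/\nu)^\nu$ members of size at most $s$. If $S$ is a uniformly random subset of $F$, and $D$ is a random member of $\mathscr D$ with $D\subset S$, then*
$$\operatorname{Ent}(D)\le\log A+\nu\log(2+\nu^{-1}\log A)+O(\nu).$$

*Proof.* Since $P(D=C)\le P(C\subset S)=2^{-|C|}$, we have $\mathbb E|D|\le\operatorname{Ent}(D)$. For $0<\theta\le1$,
$$\sum_{C\in\mathscr D}e^{-\theta|C|}\le A\int_0^\infty e^{-y}\Big(1+\frac y{\theta\nu}\Big)^\nu dy\le A\Big(\frac2\theta\Big)^\nu\int_0^\infty e^{-y/2}\,dy=2A\Big(\frac2\theta\Big)^\nu.$$
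Jensen's inequality now gives
$$\operatorname{Ent}(D)\le\log2A+\nu\log(2/\theta)+\theta\,\mathbb E|D|\log e.$$
Put $z=\operatorname{Ent}(D)/\nu$ and $\theta=1/(1+z)$. Then $z\le\nu^{-1}\log A+\log(1+z)+O(1)$. This implies $z=O(1+\nu^{-1}\log A)$, and substituting on the right finishes the proof. ∎

The next lemma is the bound of Clarkson and Shor [3]. We include its proof, with Seidel's count of vertices [9], because we need the dependence on $m$.

**Lemma 3.3.** *Let $\dim H=m\ge2$ and $|F|=N\ge m$. The class of sets $F\setminus C$, $C\in\operatorname{pos}(f+H)$, satisfies the hypothesis of Lemma 3.2 with*
$$\nu=\lceil m/2\rceil,\qquad\log A=\lfloor m/2\rfloor\log(N/m)+O(m).$$

*Proof.* Put $r=m-\nu$. For each of the sets in question, choose an element of $H$ that produces it. For $x\in F$, consider the affine function $\ell_x(g)=\varepsilon-f(x)-g(x)$ on $H$. If $\varepsilon>0$ is small, no $\ell_x$ vanishes at a chosen element $g$, and the set produced by $g$ is $\{x:\ell_x(g)>0\}$. This remains true after a small perturbation putting the hyperplanes $\ell_x=0$ in general position.

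Each set of size at most $s$ now corresponds to a cell of the arrangement. This cell has a vertex, at which at most $s$ of the $\ell_x$ are positive. Let $Q$ be the number of vertices with the latter property. Each vertex lies on $2^m$ cells.

For $J\subset F$, the polyhedron $\{g:\ell_x(g)\le0\text{ for all }x\in J\}$ has at most $2\binom{|J|}r$ vertices. Indeed, fix a generic linear height. At each vertex, either $\nu$ of the $m$ edges go up or $\nu$ go down. So the vertex is the lowest or the highest point of a face determined by $r$ of the hyperplanes.

Include each point of $F$ in $J$ independently with probability $p=\nu/(\nu+s)$. Taking expectations gives $Qp^m(1-p)^s\le2p^r\binom Nr$, where $0^0=1$. Hence
$$2^mQ\le2^{m+1}e^\nu(eN/r)^r(1+s/\nu)^\nu.\qquad∎$$

**Lemma 3.4.** *Let $\kappa\in\{2,3\}$. Suppose that $u_1,\dots,u_{2n}\in\mathbb R^\kappa$ have length greater than 1, and that $o$ and $z_{a,e}$ $(a\le2n,\ e\le\kappa)$ are distinct unit vectors with*
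$$\langle u_a,z_{a,e}\rangle=1,\qquad\langle u_{a'},z_{a,e}\rangle<1\quad(a'\ne a),\qquad\langle u_a,o\rangle<1.$$
*Then $Z_\kappa(n)$ can be placed on the unit sphere so that each member of $\mathscr W$ is the trace of a cap $\{z:\langle u,z\rangle>1\}$ with no site on its boundary. Each such $u$ can be taken arbitrarily close to one of the $u_a$.*

*Proof.* For fixed $a$, the $z_{a,e}$ are linearly independent. They are two points of a line, or three points of a circle, in a hyperplane missing the origin.

Since $|u_a|>1$, for small $\varepsilon>0$ there are unit vectors $z_{a,e,s}$, $1\le s\le(B+1)k$, such that $\langle u_a,z_{a,e,s}\rangle=1-s\varepsilon$ and $z_{a,e,s}\to z_{a,e}$ as $\varepsilon\to0$. These form leg $e$ of hub $a$. Given integers $0\le l_e\le(B+1)k$, choose $y$ with $\langle y,z_{a,e}\rangle=l_e+\frac12$ for all $e$. Then
$$\langle u_a+\varepsilon y,\,z_{a,e,s}\rangle-1=\varepsilon\big(l_e+\tfrac12-s+o(1)\big).$$
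For small $\varepsilon$, the cap of $u_a+\varepsilon y$ therefore contains exactly the first $l_e$ sites of each leg $e$ of hub $a$. It misses $o$ and all other hubs. Keep $n$ of the hubs, and keep one first site from each of the others as an isolated site. ∎

Vectors satisfying the hypothesis always exist. Take $2n$ small disjoint closed caps, $\kappa$ points on the boundary of each, and $o$ outside them all. With this choice, all the $u_a$ can be as close as we wish to a prescribed unit vector.

*Proof of Theorem 3.1. Upper bounds.* Let $F$ be shattered, and put $N=|F|$. We may assume $y:=N/M\ge1$. Write each $S\subset F$ as $\bigcup_iD_i$, where $D_i=F\setminus C_i$ and $C_i\in\operatorname{pos}(f_i+H_i)$. For uniformly random $S$, Lemmas 3.2 and 3.3 give
$$N=\operatorname{Ent}(S)\le\sum_i\operatorname{Ent}(D_i)\le\sum_i\Big(r_i\log\frac N{m_i}+(m_i-r_i)\log\Big(2+\log\frac N{m_i}\Big)\Big)+O(M).$$
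By concavity of the logarithm,
$$N\le E+R\log y+(M-R)\log(2+\log y+2\Lambda)+O(M).$$
As $E\le M\Lambda/2$, this forces $y=O(1+\Lambda)$. Hence
$$N\le E+M\log(2+\Lambda)+O(M),$$
which is the upper bound in (b). Concavity also gives $E\le R\log(3n/2)$ and $\Lambda\le\log n$. The upper bound in (a) follows.

*Lower bounds.* Split $\mathbb R^{m_i}$ into $r_i$ orthogonal blocks of dimension 2, except that one has dimension 3 when $m_i$ is odd. Partition all the blocks into *layers*. The blocks of a layer must have the same dimension and belong to distinct indices $i$.

Let layer $l$ have $n_l$ blocks of dimension $\kappa_l$. Theorem 2.1 and Lemma 3.4 give a set $F_l$ and a map from $F_l$ to the unit sphere of each of these blocks. Let $F$ be the disjoint union of the $F_l$. Define $\psi_i:F\to\mathbb R^{m_i}$ by these maps on the layers in which $i$ has a block. On all other layers, let $\psi_i$ equal the site $o$ of the first block of $\mathbb R^{m_i}$.

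The components of a vector in different blocks can be chosen independently. So for each $S\subset F$ there are vectors $u^{(i)}\in\mathbb R^{m_i}$ such that
$$F\setminus S=\{x:1-\langle u^{(i)},\psi_i(x)\rangle>0\text{ for all }i\}.$$
Take $X=\prod_i\mathbb R^{m_i}$ and $f_i=1$, and let $H_i$ be the space of linear functions of the $i$th factor. The image of $F$ under $(\psi_1,\dots,\psi_n)$ is a shattered set of size
$$|F|\ge\sum_l\big(n_l\log n_l+\kappa_ln_l\log\log4n_l\big)-O(M).\tag{8}$$

For (a), put the three-dimensional blocks in one layer. For each $l\ge1$, form a layer from the $l$th two-dimensional block of every index that has one. There are at most $\max_im_i=KM/n$ nonempty layers, and $\sum n_l=R$, $\sum\kappa_ln_l=M$. By concavity,
$$\sum_ln_l\log(n/n_l)\le R\log(KM/R)\le M\log3K.$$
Since $\log\log4n-\log\log4n_l\le\log(n/n_l)$, the lower bound in (a) follows from (8).

For (b), first sort the indices according to $a=\lfloor\log(M/m_i)\rfloor$, and form layers as above within each sort. Suppose sort $a$ has total dimension $M_a$. It contains at least $2^aM_a/M$ indices, and their dimensions differ by a factor of at most 2. The computation for (a), applied within each sort, gives
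$$|F|\ge E-\sum_aM_a\log(M/M_a)-O(M).$$
The numbers $M_a/M$ form a distribution on the nonnegative integers with mean at most $\Lambda$. Comparison with a geometric distribution shows that its entropy is at most $\log(e(1+\Lambda))$. This proves the estimate in (b). The limit follows because $E\ge M\Lambda/3$. ∎

The restriction $m\ge2$ is necessary. For a single function $g$, the set $\{f+tg>0\}$ is the intersection of
$$\{g<0\}\cup\{f+tg>0\}\quad\text{and}\quad\{g\ge0\}\cup\{f+tg>0\},$$
and each of these runs through a chain as $t$ varies. So $n$ one-dimensional spaces give $V\le2n+1$, by [12, Theorem 2.1].

## 4. Products of balls and of arcs

Wenocur and Dudley [12] found $V=d+2$ for balls in $\mathbb R^d$, and $V=2n+1$ for products of $n$ intervals. Products of balls in higher dimensions attain the bound of Theorem 3.1.

**Corollary 4.1.** *Let $d\ge2$, and let $\mathscr C$ be the class of products of $n$ Euclidean balls of $\mathbb R^d$, all open or all closed. Then*
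$$V(\mathscr C)=\lceil d/2\rceil\,n\log n+(d+1)\,n\log\log4n+O(dn).$$

*Proof.* Open and closed balls have the same traces on finite sets. Open balls belong to $\operatorname{pos}(-|x|^2+H)$, where $H$ is the space of affine functions. This gives the upper bound, with $m=d+1$.

In the construction for Theorem 3.1(a), each $\psi_i$ takes values on the unit sphere of $\mathbb R^m$. Suppose that all the caps used in one factor contain a common point $p$ which is not a site. Stereographic projection from $p$ then turns their complements into balls of $\mathbb R^d$. It remains to arrange this.

If $d\ge3$, there are $r\ge2$ blocks. Choose a unit vector $e_l$ in block $l$, and take all vectors used in that block close to $e_l$. For $p=r^{-1/2}\sum_le_l$, every resulting vector $u$ has $\langle u,p\rangle$ close to $\sqrt r>1$. The point $p$ lies in no block, so it is not a site.

If $d=2$, identify the plane with the sphere minus its north pole $p$, so that the unit disc is the southern hemisphere. Take $2n$ circles of radius 2 that enclose the unit disc and touch it at distinct points. Their exteriors correspond to caps $\{\langle u_a,z\rangle>1\}$ containing $p$. On each circle choose three points so near its point of contact that they lie strictly inside all the other circles. Let $o$ be the centre of the disc. Lemma 3.4 applies, and the caps it gives still contain $p$. ∎

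For example, polydiscs in $\mathbb C^n$ have $V=n\log n+3n\log\log4n+O(n)$.

A *box* in the torus $(\mathbb R/\mathbb Z)^n$ is a product of closed arcs. It is a *cube of side $r$* if all the arcs have length $r$.

**Corollary 4.2.** *Let $\mathscr B_n$, $\mathscr Q_n$ and $\mathscr Q_n(r)$ be the classes of boxes, cubes, and cubes of side $r$ in $(\mathbb R/\mathbb Z)^n$. Then*
$$V(\mathscr B_n)=n\log n+2n\log\log4n+O(n),$$
$$V(\mathscr Q_n)=n\log n+n\log\log4n+O(n).$$
*Uniformly for $0<r<1$, with $L:=\min\{n,1/(1-r)\}$,*
$$V(\mathscr Q_n(r))=n\log L+n\log\log4L+O(n).$$

*Proof.* The complement of a box is the union of the inverse images of $n$ open arcs, one in each coordinate. Let $N\ge1$ be the size of a shattered set.

*Boxes.* In one coordinate, arcs have at most $N(1+s)$ traces of size at most $s$. Lemma 3.2, used as in Theorem 3.1, gives
$$N\le n\log N+n\log(2+\log N)+O(n).$$
So $N=O(n\log2n)$, and substitution gives the upper bound, which also follows from the count in [7]. Caps of a circle are arcs, so Theorem 2.1 and Lemma 3.4 with $\kappa=2$ give the lower bound.

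*Upper bounds for cubes.* Arcs of a given length have at most $4N$ traces in one coordinate. The family of traces can change only when the length reaches one of at most $N^2$ directed distances between the points. Hence $2^N\le(2nN^2+1)(4N)^n$. This proves the upper bound for $\mathscr Q_n$, and so for $\mathscr Q_n(r)$ when $L=n$.

For fixed $r$, put $\lambda=1-r$. Mark at most $3/\lambda$ points of the circle so that every open arc of length $\lambda$ contains a mark. As an arc slides across a given mark, the number of its points behind the mark can only decrease, and the number ahead can only increase. These two numbers determine the trace. So there are at most $(3/\lambda)(2s+1)$ traces of size at most $s$. Lemma 3.2, with $A=6/\lambda$ and $\nu=1$, gives the upper bound when $L=1/\lambda$.

*Lower bounds for cubes.* We may assume $L\ge20$. Divide the coordinates into sets whose sizes lie between $L/40$ and $L/10$. For a set of size $n'$, apply Theorem 2.1 with $\kappa=1$ and with $n'$ in place of $n$.

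Place $Z_1(n')$ on the circle as follows. Consecutive sites of a hub are $\lambda/(Bk)$ apart, where $k=\lceil\log2n'\rceil$. The hubs, the isolated sites and $o$ are separated by gaps of length at least $2\lambda$. This takes total length at most $8n'\lambda<1$. Every member of $\mathscr W$ is then the trace of an open arc of length $\lambda$.

Take the union of the resulting point sets, placing each point at $o$ in the coordinates outside its own set. This union is shattered by $\mathscr Q_n(r)$ and has at least $n\log L+n\log\log4L-O(n)$ points. The choice $r=1-1/n$ gives the lower bound for $\mathscr Q_n$. ∎

Thus boxes and cubes on the torus agree to first order but differ in the second term. For the question raised in [7], the last formula shows that, as $n\to\infty$, the ratio $V(\mathscr Q_n(r_n))/n$ tends to infinity exactly when $r_n\to1$.
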